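# A rigidity theorem for Motzkin decomposable spectrahedra that are smooth in codimension one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize Motzkin decomposability for unbounded line-free spectrahedra, and more generally rigidly convex sets, whose singular boundary points have codimension at least two in the boundary. Such a set is Motzkin decomposable only if it is a translated cone. If the assumption on singular points is made only outside a bounded set, the decomposable sets are those which are eventually a cone or a cylinder. Under corresponding smoothness assumptions we derive results on extreme points, on the Lipschitz continuity of semidefinite value functions and on sums of convex functions.

**Keywords:** Motzkin decomposition, spectrahedron, hyperbolic polynomial, extreme point, Legendre-Fenchel conjugate.

## 1 Introduction

By Motzkin's theorem [14], the feasible set of a linear program is a compact convex set plus a cone. Closed convex sets admitting such a representation, called Motzkin decomposable, were investigated in [7, 8, 9, 18], and an approximate version in [5]. Martínez-Legaz and Thibault [13] proved that a finite convex function $f$ has a Motzkin decomposable epigraph exactly when $f^*$ is Lipschitz on its domain, or equivalently when $\partial f(K)=\operatorname{dom}f^*$ for some compact set $K$. Their counterexamples for sums and compositions are built from the Euclidean norm, so they have semidefinite descriptions. This raises the question of which feasible sets of semidefinite programs obey Motzkin's theorem.

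We answer this question for individual spectrahedra, and for rigidly convex sets, when the boundary is *smooth in codimension one*. For a strictly feasible linear matrix inequality in $n$ variables, it suffices that the feasible matrices with a kernel of dimension at least two form a set of dimension at most $n-3$. This holds for every linear part and almost every constant term. The answer is that the only line-free decomposable sets in this class are the compact ones and the translated cones. Any other example must therefore have, as polyhedra do, a singular set of codimension one in its boundary. We do not classify the sets having such singularities.

The result rests on a geometric theorem: if a bounded slice of a rigidly convex set is smooth in codimension one and is the convex hull of its two ends, then these ends are homothetic. A second consequence of this theorem is an extension to rigidly convex sets, under the same smoothness assumption, of the phenomenon behind Barvinok's rank theorem [1].

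The proof prolongs the boundary segments of the slice to full lines. The resulting surfaces are hedgehogs in the sense of [12], and we use the classical fact that Minkowski's volume polynomial extends to differences of convex bodies (see [17]). The counting of sheets was suggested by the Chern-Lashof theorem [4]. The curvature of rigidly convex sets at smooth points was studied by Netzer and Sanyal [15], but their local results do not decide the present question, since the sets considered here may be ruled everywhere.

Section 2 collects the tools. Section 3 contains the theorem on slices, and Section 4 the characterization of Motzkin decomposability. Section 5 deals with functions and their sums.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball. For a convex set $S$, the symbols $\operatorname{bd}S$, $0^+S$ and $\delta_S^*$ denote its boundary, recession cone and support function. A *convex body* is a compact convex set with nonempty interior. Two convex bodies $A,B$ are *homothetic* if $B=\lambda A+v$ with $\lambda>0$.

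**Definition 1** *A nonempty closed convex set is Motzkin decomposable (M-decomposable) if it equals $K+P$ with $K$ compact convex and $P$ a closed convex cone. A convex function is M-decomposable if its epigraph is.*

In that case $P$ is the recession cone. Part (a) of the next theorem is [7, Proposition 16], in the form of [13, Theorem 2]. For part (b), see [9].

**Theorem 2** *Let $S\subset\mathbb R^n$ be nonempty, closed and convex.*

*(a) $S$ is M-decomposable if and only if some compact convex set $K\subset S$ contains a maximizer of each linear function that is bounded above on $S$.*

*(b) If $S$ contains no line, it is M-decomposable if and only if its extreme points form a bounded set.*

The argument of [13, Corollary 8] gives the following version for sets.

**Lemma 3** *A nonempty closed convex set $S$ is M-decomposable if and only if $\delta_S^*$ is Lipschitz on its domain.*

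**Proof.** If $S=K+P$, then $\delta_S^*=\delta_K^*$ on $\operatorname{dom}\delta_S^*$. Conversely, let $\delta_S^*$ be $\kappa$-Lipschitz on its domain. The infimal convolution $\delta_S^*\,\square\,\kappa\|\cdot\|$ is a $\kappa$-Lipschitz convex minorant of $\delta_S^*$ which agrees with it on that domain. Its subgradients at $x^*\in\operatorname{dom}\delta_S^*$ thus belong to $\partial\delta_S^*(x^*)\cap\kappa\mathbb B$. Theorem 2(a) applies with $K=S\cap\kappa\mathbb B$. ■

Dimensions are those of semialgebraic sets [2], the empty set having dimension $-\infty$. Taking closures, Zariski closures or semialgebraic images does not increase the dimension. A connected semialgebraic manifold remains connected after removing a closed semialgebraic subset of codimension at least two. If $Z\subset\mathbb R^N$ is such a subset and $x\notin Z$, then the segment $[x,y]$ misses $Z$ for almost every $y$.

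**Definition 4** *A closed convex set $S\subset\mathbb R^n$ with nonempty interior is rigidly convex if there is a real polynomial $p$ which vanishes on $\operatorname{bd}S$, has no zero in $\operatorname{int}S$, and has only real zeros on each line meeting $\operatorname{int}S$. We call $p$ a defining polynomial and put*
$$\operatorname{Sing}(S,p):=\{z\in\operatorname{bd}S:\nabla p(z)=0\}.$$
*The set $S$ is smooth in codimension one if $\dim\operatorname{Sing}(S,p)\le n-3$ for some defining polynomial $p$. It is smooth in codimension one at infinity if this holds after deleting a ball from $\operatorname{Sing}(S,p)$.*

Rigid convexity was introduced in [10]. By Gårding's theorem [6], it is enough to test the lines through one interior point. The set $\operatorname{int}S$ is a connected component of $\{p\ne0\}$, so $S$ is semialgebraic. We may always take $p$ squarefree, since this can only shrink $\operatorname{Sing}(S,p)$.

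If $M$ is an affine mapping into the symmetric matrices which is positive definite somewhere, then the spectrahedron $S=\{z:M(z)\succeq0\}$ is rigidly convex with $p=\det M$. Its singular points are those $z\in S$ with $\dim\ker M(z)\ge2$.

Near a nonsingular boundary point $z$, the set $\operatorname{bd}S$ coincides with the analytic hypersurface $\{p=0\}$, whose tangent hyperplane supports $S$. Hence
$$\langle\nabla p(z),z-z_0\rangle\neq0\quad\text{for all } z_0\in\operatorname{int}S. \tag{1}$$

We also use the degree of a proper continuous mapping from a locally finite integral $N$-cycle into an oriented $N$-manifold. It is the image of the cycle in Borel-Moore homology [3, Chapter V], viewed as a locally constant integer function on the target. It vanishes outside the range, and at a regular value it is the signed number of preimages.

The last tool is a version with parameters of Rellich's theorem; see [11] for more general results.

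**Lemma 5** *Let $q(x,s)$ be a squarefree real polynomial on $\mathbb R^N\times\mathbb R$, monic of degree $d$ in $s$, such that $q(x,\cdot)$ has only real roots for all $x$. There is an algebraic set $Z_1$ with $\dim Z_1\le N-2$ such that, near each point outside $Z_1$,*
$$q(x,s)=\prod_{j=1}^d(s-\mu_j(x))$$
*with real analytic functions $\mu_j$ whose germs are pairwise distinct.*

**Proof.** The discriminant $\Delta(x)$ of $q$ with respect to $s$ is a nonzero polynomial. Let $\Delta_0$ be its squarefree part and $Z_1:=\{\Delta_0=0,\ \nabla\Delta_0=0\}$. Then $\dim Z_1\le N-2$. Where $\Delta\neq0$, the implicit function theorem applies.

At any other point outside $Z_1$ there are analytic coordinates $(x',y)$ in which $\Delta$ is a unit times a power of $y$. By Puiseux's theorem with parameters, the roots are convergent series $\sum_k c_k(x')\tau^k$ with $y=\tau^r$, for some integer $r\geq1$. For real $x'$ these series are real when $\tau\in\mathbb R$ and when $\tau\in e^{i\pi/r}\mathbb R$. Hence $c_k$ is real, and it vanishes unless $r$ divides $k$. The roots are therefore analytic in $(x',y)$. Their germs are distinct because $\Delta\not\equiv0$. ■

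## 3 Slices without extreme points

For $S\subset\mathbb R^N\times\mathbb R$ we put $S_t:=\{x:(x,t)\in S\}$.

**Theorem 6** *Let $S\subset\mathbb R^N\times\mathbb R$ be rigidly convex with defining polynomial $p$. Let $t_1<t_2$ be such that $S_{t_1}$ and $S_{t_2}$ are convex bodies and*
$$S\cap(\mathbb R^N\times[t_1,t_2])=\operatorname{co}\big((S_{t_1}\times\{t_1\})\cup(S_{t_2}\times\{t_2\})\big).$$
*If the points of $\operatorname{Sing}(S,p)$ with $t_1<t<t_2$ form a set of dimension at most $N-2$, then $S_{t_1}$ and $S_{t_2}$ are homothetic.*

**Proof.** Any two segments are homothetic, so let $N\ge2$. We assume that the two bodies are not homothetic and derive a contradiction.

*Step 1. Normalization.* After an affine change of coordinates which only translates the sections, we have $t_1=-1$, $t_2=1$ and
$$S_t=(1-t)A+(1+t)B\quad\text{for } |t|\le1,$$
where $A,B$ are non-homothetic semialgebraic convex bodies with $0$ in their interiors. Take $p$ squarefree, of degree $d$, with $p(0)=1$, and define
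$$q(x,s):=s^d\,p(x/s,1/s),\qquad q':=\partial q/\partial s .$$
This polynomial satisfies the assumptions of Lemma 5. Let $\Delta$ be its discriminant.

Put $\sigma:=\delta_A^*+\delta_B^*$, $\gamma:=\delta_B^*-\delta_A^*$ and
$$f_+(x):=\max_{\|u\|=1}\frac{\langle u,x\rangle-\gamma(u)}{\sigma(u)},\qquad f_-(x):=\min_{\|u\|=1}\frac{\langle u,x\rangle-\gamma(u)}{\sigma(u)}.$$
The function $f_+$ is convex and $f_-$ is concave. Comparing support functions shows that
$$(s-1)A+(s+1)B=\begin{cases}\{f_+\le s\}&\text{if } s\ge1,\\ \{f_-\ge s\}&\text{if } s\le-1.\end{cases} \tag{2}$$

If $s=f_+(x)>1$, then $z:=(x/s,1/s)$ lies in $\operatorname{bd}S$. Thus $q(x,s)=0$ and $q'(x,s)=-s^{d-1}\langle\nabla p(z),z\rangle$. By (1) and the hypothesis, the set
$$Y:=\{(x,s):s=f_+(x)>1,\ q'(x,s)=0\}$$
has dimension at most $N-2$.

We claim that
$$\max f_-<\min f_+ . \tag{3}$$
Both extrema are attained, by (2). If $f_+(x)\le s\le f_-(y)$, then $\langle u,x\rangle\le s\sigma(u)+\gamma(u)\le\langle u,y\rangle$ for all $u$. Hence $x=y$ and
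$$(s-1)\delta_A^*+(s+1)\delta_B^*=\langle\cdot,x\rangle .$$
Since $A$ and $B$ have positive widths, this forces $|s|<1$ and $(1+s)B=(1-s)A+x$, which has been excluded.

*Step 2. A cycle of lines.* Let
$$\Sigma:=\{(a,b)\in A\times B:a+b\in\operatorname{bd}(A+B)\}.$$
A pair $w=(a,b)$ belongs to $\Sigma$ exactly when $a$ and $b$ have a common outer unit normal $u$, that is, $\langle u,a\rangle=\delta_A^*(u)$ and $\langle u,b\rangle=\delta_B^*(u)$. Define
$$\Phi:\Sigma\times\mathbb R\to\mathbb R^N,\qquad \Phi(w,s):=(s-1)a+(s+1)b .$$
This mapping is proper, because $\|a+b\|$ is bounded away from zero on $\Sigma$. From (2) and $\langle u,\Phi(w,s)\rangle=s\sigma(u)+\gamma(u)$ we get
$$f_+(\Phi(w,s))=s\ \text{ for } s\ge1,\qquad f_-(\Phi(w,s))=s\ \text{ for } s\le-1. \tag{4}$$
So the polynomial $s\mapsto q(\Phi(w,s),s)$ vanishes for $s>1$, and therefore
$$q(\Phi(w,s),s)=0\quad\text{for all }(w,s)\in\Sigma\times\mathbb R. \tag{5}$$

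Call $w$ *regular* if the polynomial $s\mapsto q'(\Phi(w,s),s)$ is not identically zero. Let $w$ be regular, with common normal $u$. For all but finitely many $s>1$, the function $f_+$ is a simple root of $q$ near $\Phi(w,s)$. There it has gradient $-\nabla_xq/q'$, while $u/\sigma(u)$ is a subgradient. Consequently
$$\sigma(u)\nabla_xq+q'\,u=0\quad\text{at }(\Phi(w,s),s), \tag{6}$$
first for those values of $s$, and then for all real $s$.

The mapping $(a,b)\mapsto a+b$ sends the compact semialgebraic set $\Sigma$ onto the topological sphere $\operatorname{bd}(A+B)$, and its fibers are convex. By the Vietoris-Begle theorem [19, Section 6.9] it induces an isomorphism in cohomology, and hence in homology, both spaces being triangulable. In a semialgebraic triangulation of $\Sigma$ there is thus an integral $(N-1)$-cycle $c$ which is mapped to a fundamental class of the sphere.

Let $\Gamma$ be the union of the closed simplices occurring in $c$. Choose a closed semialgebraic set $\Gamma_0\subset\Gamma$ of dimension at most $N-2$ which contains the lower-dimensional simplices and outside which $\Gamma$ is an analytic submanifold. From now on $\Phi$ is restricted to $\Gamma\times\mathbb R$, which carries the locally finite $N$-cycle $c\times\mathbb R$.

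*Step 3. Lifting the cycle to the roots.* Consider three subsets of $\mathbb R^N$:

- the set $Z_1$ of Lemma 5;
- the projection $Z_2$ of the Zariski closure of $Y$;
- the set $Z_3$ of points $\Phi(w,s)$ with $w\in\Gamma_0$ regular and $q'(\Phi(w,s),s)=0$.

Each has dimension at most $N-2$. For $Z_3$ this holds because each regular $w$ contributes finitely many values of $s$. Let $Z$ be the closure of their union. Then $W:=\mathbb R^N\setminus Z$ is open and connected.

If $w$ is not regular, then $(\Phi(w,s),s)\in Y$ for all $s>1$. The whole line then lies in the Zariski closure of $Y$. Thus $\Phi(w,s)\in W$ implies that $w$ is regular.

Let $\widetilde W$ be the space of germs of analytic roots of $q$ at points of $W$. By Lemma 5 it is a $d$-sheeted covering of $W$, and we orient it through its projection.

Fix $(w,s)$ with $x:=\Phi(w,s)\in W$. We claim that there is exactly one germ $\mu\in\widetilde W$ over $x$ such that
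$$\mu(\Phi(\tilde w,\tilde s))=\tilde s\quad\text{for all }(\tilde w,\tilde s)\in\Gamma\times\mathbb R\text{ near }(w,s). \tag{7}$$
By (5), the product $\prod_j\big(\tilde s-\mu_j(\Phi(\tilde w,\tilde s))\big)$ vanishes near $(w,s)$.

If $q'(x,s)\ne0$, only one factor vanishes at $(w,s)$, and the claim follows. If $q'(x,s)=0$, then $w\notin\Gamma_0$, since $w$ is regular and $x\notin Z_3$. A neighborhood of $(w,s)$ is then a connected analytic manifold, so one factor vanishes identically on it. Two factors cannot do so, since $w$ would then fail to be regular. The claim is proved.

By (7), the assignment $(w,s)\mapsto\mu$ is a continuous lift $\widetilde\Phi:\Phi^{-1}(W)\to\widetilde W$ of $\Phi$. It is proper because $\Phi$ is. Let
$$m:\widetilde W\to\mathbb Z$$
be its degree with respect to $c\times\mathbb R$. This function is locally constant. We call a germ $\mu$ *active* if $m(\mu)\neq0$.

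*Step 4. Location of the active germs.* Choose $R$ so that the ball $R\mathbb B$ contains $\Phi(\Gamma\times[-1,1])$, $\{f_+\le1\}$ and $\{f_-\ge-1\}$. By (4), any preimage $(w,s)$ of a point $x$ with $\|x\|>R$ satisfies $s=f_+(x)>1$ or $s=f_-(x)<-1$.

The mapping $x\mapsto(x/\|x\|,f_+(x))$ identifies $\{f_+>1\}$ with the product of the unit sphere and $]1,+\infty[$. In these coordinates $\Phi$ preserves $s$ when $s>1$. At each level it is homotopic to $(a,b)\mapsto(a+b)/\|a+b\|$, because $\alpha a+\beta b\ne0$ for $(a,b)\in\Sigma$ and $\alpha,\beta>0$. Hence $\Phi:\Gamma\times\,]1,+\infty[\,\to\{f_+>1\}$ has constant degree $\varepsilon_+\in\{-1,1\}$. In the same way, the part $s<-1$ has constant degree $\varepsilon_-\in\{-1,1\}$ over $\{f_-<-1\}$.

It follows that over a point $x\in W$ with $\|x\|>R$ and $\Delta(x)\ne0$ there are exactly two active germs. Their values are $f_+(x)$ and $f_-(x)$, and their degrees are $\varepsilon_+$ and $\varepsilon_-$. Since $m$ is locally constant and $W$ is connected, *there are exactly two active germs over every point of $W$*.

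Let $\mu$ be an active germ over a point $x$ with $\Delta(x)\ne0$. Then $x=\Phi(w,\mu(x))$ for some regular $w$, and (6) gives $\nabla\mu(x)=u/\sigma(u)$. By continuity, every active germ satisfies
$$\langle\nabla\mu,v\rangle\le1\quad\text{for all }v\in A+B. \tag{8}$$

Now fix $x\in W$. Let $u$ attain the maximum defining $f_+(x)$, and take $v\in A+B$ with $\langle u,v\rangle=\sigma(u)$. Choose $T>0$ with $\|x+Tv\|>R$. We have
$$f_+(x+Tv)\ge f_+(x)+T .$$
Choose $v_k\to v$ in $A+B$ such that the points $y_k:=x+Tv_k$ satisfy $\|y_k\|>R$, $\Delta(y_k)\neq0$ and $[x,y_k]\subset W$.

Continue the active germ with value $f_+(y_k)$ at $y_k$ along the segment to $x$. It stays active, and by (8) its value at $x$ is at least $f_+(y_k)-T$. There are finitely many germs over $x$, so in the limit one active germ has value at least $f_+(x)$.

The same argument, with a minimizer $u$ for $f_-(x)$ and the point $x-Tv$, produces an active germ with value at most $f_-(x)$. By (3) these two germs are different, so they are the only active ones over $x$. We conclude that
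$$\text{no active germ takes a value in } J:=\,]\max f_-,\ \min f_+[\,. \tag{9}$$

*Step 5. Integration.* The Jacobian of $\Phi$ at a point $(w,s)$ with $w\notin\Gamma_0$, computed in an oriented orthonormal frame of $\Gamma$, is a polynomial in $s$ with bounded coefficients and degree less than $N$. Compact semialgebraic sets have finite volume in their dimension. The integral of this Jacobian over $c$ is therefore a polynomial $Q(s)$. With compatible orientations, the area formula gives
$$\int_{\mathbb R}\varphi(s)Q(s)\,ds=\int_W\ \sum_{\mu\text{ over }x}m(\mu)\,\varphi(\mu(x))\,dx \tag{10}$$
for every continuous function $\varphi$ with compact support.

By (9), the right-hand side vanishes whenever $\varphi$ is supported in the nonempty interval $J$. Hence $Q\equiv0$.

On the other hand, let $\varphi\ge0$ be nonzero and supported in $]T_0,+\infty[$, where $T_0>1$ is so large that $R\mathbb B\subset\{f_+\le T_0\}$. By (4) and Step 4, the right-hand side of (10) equals $\varepsilon_+\int\varphi(f_+(x))\,dx$, which is not zero. This contradiction completes the proof. ■

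The next lemma passes from a slice to the whole set.

**Lemma 7** *Let $S\subset\mathbb R^n$, with $n\ge2$, be rigidly convex and contain no line.*

*(a) If $S$ is smooth in codimension one, it has an irreducible defining polynomial.*

*(b) Suppose that $S$ has an irreducible defining polynomial, and that a nonempty relatively open part of $\operatorname{bd}S$ is a union of nontrivial segments. Then these segments are not all parallel. If their lines all pass through a point $z_0$, then $S=z_0+0^+S$.*

**Proof.** (a) The boundary of $S$ is homeomorphic to $\mathbb R^{n-1}$ or to a sphere of dimension $n-1$. Removing the singular points leaves a dense connected analytic manifold. Some irreducible factor of the defining polynomial vanishes on all of this manifold, and that factor is again a defining polynomial.

(b) Let $p$ be the irreducible defining polynomial. If the lines pass through $z_0$, then $\langle\nabla p(z),z-z_0\rangle$ vanishes on an $(n-1)$-dimensional subset of $\{p=0\}$. It is therefore divisible by $p$, and by comparison of degrees it is a constant multiple of $p$. So $p$ is homogeneous about $z_0$. The component $\operatorname{int}S$ of $\{p\neq0\}$ is then invariant under positive dilations about $z_0$, which gives $S=z_0+0^+S$.

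If the segments were parallel to a vector $e\neq0$, the same reasoning would give $\langle\nabla p,e\rangle\equiv0$, and $S$ would contain a line. ■

**Corollary 8** *Let $S\subset\mathbb R^n$, with $n\ge2$, be compact, rigidly convex and smooth in codimension one. Then every hyperplane that meets $S$ meets the closure of the set of its extreme points.*

**Proof.** A supporting hyperplane contains an extreme point. Suppose that a hyperplane meets $\operatorname{int}S$ and misses the closure of the extreme points. Then a thin closed slab around it contains no extreme point, and both of its bounding hyperplanes meet $\operatorname{int}S$.

By Minkowski's theorem, the part of $S$ in this slab is the convex hull of its two ends. These ends are homothetic by Theorem 6. The boundary of $S$ inside the slab thus consists of segments whose lines are all parallel or all concurrent. By Lemma 7, this is impossible for a compact set. ■

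**Remark 9** In a spectrahedron $\{X\succeq0:\langle A_i,X\rangle=b_i\}$ given by $\binom{r+2}{2}-1$ equations, all extreme points have rank at most $r$ [16]. Suppose that it is compact, has dimension at least two and is smooth in codimension one within its affine hull. Corollary 8 shows that any one further equation which is feasible can still be satisfied in rank at most $r$. This gain of one equation is the subject of Barvinok's theorem [1], which needs no smoothness in this setting. Corollary 8 shows that the gain does not depend on a dimension count or on a matrix representation.

## 4 Characterization of M-decomposable rigidly convex sets

**Theorem 10** *Let $S\subset\mathbb R^n$ be an unbounded rigidly convex set which contains no line and is smooth in codimension one at infinity. The following statements are equivalent:*

*(a) $S$ is M-decomposable.*

*(b) $\delta_S^*$ is Lipschitz on its domain.*

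*(c) Outside some bounded set, $S$ coincides either with a translate of $0^+S$ or with a half-cylinder $K+\mathbb R_+e$, where $K$ is compact convex and $e\ne0$.*

*If in addition $S$ has an irreducible defining polynomial, in particular if $S$ is smooth in codimension one, they are also equivalent to:*

*(d) $S$ is a translate of $0^+S$.*

**Proof.** For $n=1$ the set is a half-line and all four statements hold, so let $n\ge2$. Lemma 3 gives (a) $\Leftrightarrow$ (b). Under (c) or (d) the extreme points of $S$ form a bounded set, so (a) follows from Theorem 2(b).

Assume (a), and write $S=K+P$. The cone $P=0^+S$ is pointed and nonzero. Choose linear coordinates $(x,t)\in\mathbb R^{n-1}\times\mathbb R$ with $t>0$ on $P\setminus\{0\}$. Then $L:=\{x:(x,1)\in P\}$ is compact, and so are the sets $S\cap\{t\le t_0\}$.

Take $t_0>\max_Kt$ so large that $S_{t_0}$ is a convex body and the singular points with $t>t_0$ form a set of dimension at most $n-3$. Each half-line issuing from $K$ in a direction of $P$ crosses the level $t_0$. Therefore
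$$S_t=S_{t_0}+(t-t_0)L\quad\text{for all }t\ge t_0. \tag{11}$$

Theorem 6 applies between the levels $t_0$ and $t_0+1$, and yields $S_{t_0}+L=\lambda S_{t_0}+v$. Comparing widths gives $\lambda\ge1$, and comparing support functions gives
$$L=(\lambda-1)S_{t_0}+v .$$

If $\lambda=1$, then $L=\{v\}$, and (11) describes a half-cylinder. If $\lambda>1$, put $r:=1/(\lambda-1)$. Then (11) becomes $S_t=(t-t_0+r)L-rv$. So $S$ coincides with $(-rv,\,t_0-r)+P$ in the half-space $t\ge t_0$, and both sets are bounded below that level. This proves (c).

Finally, under the additional assumption, Lemma 7 excludes the half-cylinder and turns (c) into (d). ■

**Corollary 11** *A rigidly convex set that is smooth in codimension one is M-decomposable if and only if it is a translated cone or the sum of a compact convex set and a linear subspace.*

**Proof.** Let $E$ be the lineality space of $S$, and let $p$ be a defining polynomial as in Definition 4. On a line contained in $\operatorname{int}S$, the polynomial $p$ has no real zero, hence no zero at all, so it is constant. Thus $p$ is invariant under translations by $E$.

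It follows that $S\cap E^\perp$ is rigidly convex and smooth in codimension one in $E^\perp$. It contains no line, and it is M-decomposable exactly when $S$ is. Either it is compact or Theorem 10 applies to it. ■

**Remark 12** The following examples show the role of each assumption.

(i) Statement (c) does not imply (d) in general. The epigraph of $\max\{\|x\|,1\}$ on $\mathbb R^2$ is a spectrahedron which is smooth in codimension one only at infinity.

(ii) Rigid convexity cannot be replaced by being a projection of a spectrahedron. Let $E\subset\mathbb R^2$ be a solid ellipse that is not a disc. The epigraph of the distance function to $E$ is such a projection. It is M-decomposable, and its boundary is an analytic surface at positive heights. Its sections $E+t\mathbb B$ are pairwise non-homothetic, so (c) fails.

(iii) The smoothness assumption cannot be dropped, as the polyhedron $[0,1]\times\mathbb R_+^2$ shows. The exceptions may even have curved boundary pieces which lie on no cone or cylinder. In the hyperplane $x_1=y_1+1$ of $\mathbb R^2\times\mathbb R^2\times\mathbb R$, consider the spectrahedron
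$$\|x\|\le2x_1,\qquad\|y\|\le2y_1,\qquad\|x\|+\|y\|\le s\le2x_1+2y_1 .$$
It equals $K_1+\mathbb R_+(K_1+K_2)$, where
$$K_1=\{(x,0,s):x_1=1,\ \|x\|\le s\le2\},\qquad K_2=\{(0,y,s):y_1=1,\ \|y\|\le s\le2\}.$$
The boundary piece $s=\|x\|+\|y\|$ is ruled by the half-lines on which $x/x_1$ and $y/y_1$ are constant. Their lines are neither parallel nor concurrent.

We do not know whether irreducibility of the defining polynomial, with no smoothness assumption, suffices for (a) to imply (d).

We now turn to semidefinite programming. Let $A_1,\dots,A_n$ be linearly independent symmetric matrices, let $C$ be symmetric, and put $M(y):=C-\sum_iy_iA_i$. The value function is
$$v(b):=\inf\{\langle C,X\rangle:X\succeq0,\ \langle A_i,X\rangle=b_i\ \text{ for } i=1,\dots,n\}.$$

**Corollary 13** *Assume that $M(y)\succ0$ for some $y$ and that*
$$\dim\{y:M(y)\succeq0,\ \dim\ker M(y)\ge2\}\le n-3. \tag{12}$$
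*Then $v$ is Lipschitz on its domain if and only if it is finite everywhere or linear on its domain. For fixed $A_1,\dots,A_n$, condition (12) holds for almost every $C$.*

**Proof.** By strong duality, $v=\delta_S^*$ for $S:=\{y:M(y)\succeq0\}$. This set contains no line and is smooth in codimension one. It is bounded exactly when $v$ is finite everywhere, and then $v$ is Lipschitz. If it is unbounded, Theorem 10 shows that $v$ is Lipschitz on its domain exactly when $S=y_0+0^+S$ for some $y_0$. In that case $v=\langle y_0,\cdot\rangle$ on the domain. Conversely, a function which is linear on its domain is Lipschitz there.

The symmetric matrices of corank $k\geq2$ form a manifold of codimension $k(k+1)/2\ge3$. By Sard's theorem, $M$ is transversal to all these manifolds for almost every $C$, which gives (12). ■

## 5 Functions and their sums

Let $\mathcal R_n$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with the following property. There is a polynomial $q(x,s)$ of total degree $d\geq1$, monic of degree $d$ in $s$ and with only real roots in $s$, such that $f(x)$ is the largest root of $q(x,\cdot)$, and this root is simple outside a set of dimension at most $n-2$.

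This class contains $\|Ax-b\|$ when $\operatorname{rank}A\ge2$. It also contains the largest eigenvalue of an affine symmetric or Hermitian pencil, provided that this eigenvalue is simple outside a set of codimension two.

For $f\in\mathcal R_n$, the homogenization of $q$ is hyperbolic in the direction of the variable $s$. By [6], $f$ is convex and its epigraph is rigidly convex with defining polynomial $q$. The epigraph is smooth in codimension one.

We call $a$ an *apex* of $f$ if $f(a+\cdot)-f(a)$ is positively homogeneous. On $\mathcal R_n$, the compact set in the subdifferential characterization of [13] can be taken to be a single point.

**Corollary 14** *For $f\in\mathcal R_n$ the following statements are equivalent:*

*(a) $f$ is M-decomposable.*

*(b) $f$ has an apex.*

*(c) $\partial f(a)=\operatorname{dom}f^*$ for some $a\in\mathbb R^n$.*

*(d) $f^*$ is affine on its domain.*

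*(e) $f^*$ is Lipschitz on its domain.*

**Proof.** The upward vertical direction is a recession direction of $\operatorname{epi}f$ and its opposite is not. So the epigraph is not a compact set plus a subspace, and Corollary 11 gives (a) $\Rightarrow$ (b).

If $a$ is an apex, then $f(a+\cdot)-f(a)$ is the support function of $\partial f(a)$, which gives (c). Under (c), we have $f^*=\langle a,\cdot\rangle-f(a)$ on $\operatorname{dom}f^*$. Thus (d) holds, and (e) follows. Finally, (e) implies (a) by [13, Corollary 8]. ■

Within this class, the question of when a sum is M-decomposable has a complete answer.

**Proposition 15** *Let $f_1,\dots,f_k\in\mathcal R_n$. Then $f_1+\dots+f_k$ is M-decomposable if and only if the functions $f_1,\dots,f_k$ have a common apex.*

**Proof.** We first check that $\mathcal R_n$ is closed under addition. Let $f,g\in\mathcal R_n$, and let $\lambda_i(x)$ and $\nu_j(x)$ be the roots of their polynomials, of degrees $d$ and $d'$. By the theorem on symmetric functions,
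$$\prod_{i,j}\big(s-\lambda_i(x)-\nu_j(x)\big)$$
is a polynomial in $(x,s)$ of total degree $dd'$. Its largest root is $f(x)+g(x)$, and this root is simple whenever $f(x)$ and $g(x)$ are simple roots. So $f+g\in\mathcal R_n$.

By Corollary 14, the sum $f_1+\dots+f_k$ is M-decomposable exactly when it has an apex $a$, that is, when it is affine on every half-line issuing from $a$. A sum of convex functions is affine on a half-line if and only if each summand is. ■

**Remark 16** If $A\ne0$, the apexes of $\|Ax-b\|$ are the solutions of $Ax=b$. Hence, when all the matrices $A_j$ have rank at least two, the function $\sum_j\|A_jx-b_j\|$ is M-decomposable if and only if the equations $A_jx=b_j$ have a common solution. The rank condition is needed, since $|x|+|x-1|$ is polyhedral. The function $\sqrt{1+y^2}$, which underlies the counterexamples in [13, Remarks 7 and 13], belongs to $\mathcal R_1$ and has no apex.
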